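\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A short proof of piecewise smoothness and nondegeneracy\\
for the value function of least-squares constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A level-set method solves a least-squares constrained problem through a scalar equation $\varphi(\lambda)=\varrho$, where $\varphi(\lambda)$ is the residual norm of the regularized problem with parameter $\lambda$. For polyhedral gauge regularizers, it was shown in [Q. Li, D.F. Sun, and Y. Yuan, SIAM J. Optim., 34 (2024), pp.~2038--2066] that, below the parameter at which zero becomes optimal, (i) $\varphi(\cdot)$ is piecewise $C^k$ for every $k$, and (ii) its Clarke Jacobian is positive. We give a short, self-contained proof of this theorem under the same hypotheses. Both parts come from one feasible-direction inequality, applied at a single value of $\lambda$. No Lagrange multipliers, stability of index sets, or prior monotonicity of $\varphi(\cdot)$ are needed. We also shorten the proof of the extension of (ii) to general gauge functions by Ma, Ma, and Sun, and derive the local rates of the secant method directly.
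\end{abstract}

\section{Introduction}
This paper concerns the value function that is used to solve the problem
\begin{equation}\tag{CP($\varrho$)}\label{CP}
\min_{x\in\R^n}\ \{p(x)\mid \|Ax-b\|\le\varrho\}.
\end{equation}
Here $A\in\R^{m\times n}$, $b\in\R^m$, $0<\varrho<\|b\|$, and $p:\R^n\to[0,+\infty]$ is a closed gauge function: it is lower semicontinuous, convex and positively homogeneous, with $p(0)=0$. We call $p(\cdot)$ polyhedral if its epigraph is a polyhedron. It need not be finite, symmetric, or positive away from the origin.

For $\lambda>0$, the regularized counterpart of \eqref{CP} is
\begin{equation}\tag{${\rm P_{LS}}(\lambda)$}\label{PLS}
\min_{x\in\R^n}\ \Big\{\frac12\|Ax-b\|^2+\lambda p(x)\Big\}.
\end{equation}
As in \cite{LSY}, we assume throughout that \eqref{PLS} has a solution $x(\lambda)$ for each $\lambda>0$, and that
\begin{equation}\label{linf}
\lambda_\infty:=\inf\{\nu\ge0\mid A^Tb\in\nu\,\partial p(0)\}\in(0,+\infty).
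\end{equation}
The residual $y(\lambda):=b-Ax(\lambda)$ is the same for all solutions (see Proposition~\ref{prop:proj}). The level-set method of Li, Sun, and Toh \cite{LST} obtains a solution of \eqref{CP} from a root of
\begin{equation}\tag{$E_\varphi$}\label{E}
\varphi(\lambda):=\|y(\lambda)\|=\varrho .
\end{equation}
For polyhedral $p(\cdot)$, they proved that $\varphi(\cdot)$ is strictly increasing up to $\lambda_\infty$, which justifies bisection.

Li, Sun, and Yuan \cite{LSY} replaced bisection by the secant method. Their main theorem \cite[Theorem 4.2]{LSY} states that, for polyhedral $p(\cdot)$, the function $\varphi(\cdot)$ is locally piecewise $C^k$ on $(0,\lambda_\infty)$ and has a positive Clarke Jacobian there. Their proof follows Han and Sun \cite{HS}. It forms an augmented KKT system and uses an extreme point of the multiplier set to obtain linearly independent index sets. A compactness argument shows that these index sets are stable under perturbation of $\lambda$. Constant pieces are then excluded by a separate proof of strict monotonicity.

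More recently, Ma, Ma, and Sun \cite[Theorems 1 and 2]{MMS} proved positivity of the Clarke Jacobian without polyhedrality. They bound $\varphi(\cdot)$ by the optimal values of auxiliary programs, which they relax and solve explicitly. Combined with the piecewise affinity of polyhedral projectors, their result gives a second proof of the theorem of \cite{LSY}. We know of no other proof.

Our contributions are the following.
\begin{enumerate}
\item We reprove \cite[Theorem 4.2]{LSY} in full (Theorem~\ref{thm:main}). The residual $y(\lambda)$ is the projection of $b$ onto a dilated polyhedron. If all the active constraints were homogeneous, then $y(\lambda)$ could be moved toward $b$. So one of them is not homogeneous, and the Pythagorean theorem gives $\varphi(\lambda)^2=\alpha+\beta\lambda^2$ with $\beta>0$, where $(\alpha,\beta)$ ranges over a finite set. Both assertions follow.
\item For general $p(\cdot)$, we obtain the lower bound of \cite{MMS} without the auxiliary programs (Proposition~\ref{prop:general}).
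\item For polyhedral $p(\cdot)$, we deduce the local secant rates of \cite{LSY} from the form of the pieces, without semismooth analysis (Proposition~\ref{prop:secant}).
\end{enumerate}

These results are known; the contribution lies in the proofs. Several ingredients are also known. The projection formula and the form $\sqrt{\alpha+\beta\lambda^2}$ of the pieces appear in \cite{LSY}, and for the Lasso this form occurs already in \cite{ZHT}. Tibshirani and Taylor \cite{TT} describe the Lasso fit through the whole active set and a pseudoinverse. The underlying reduction from a polyhedron to the affine hull of a face is standard; see, e.g., \cite[Lemma 3.3]{GNR}. The simplification here is that the inequality behind this reduction also proves $\beta>0$, for every active set that occurs.

Section~\ref{sec:pre} lists the textbook facts that we use. Sections~\ref{sec:proj} and~\ref{sec:poly} contain the entire proof of the main theorem. Sections~\ref{sec:general} and~\ref{sec:secant} treat general gauge functions and the secant method, and Section~\ref{sec:con} concludes.

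\medskip\noindent\textbf{Notation.}
The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are componentwise. For a matrix $C$, a vector $d$, and an index set $K$, the symbols $C_K$ and $d_K$ denote the rows and the entries indexed by $K$. The Moore--Penrose inverse of a matrix $M$ is $M^\dagger$. Thus $MM^\dagger M=M$, and $I-M^\dagger M$ is the orthogonal projector onto $\ker M$.

\section{Preliminaries}\label{sec:pre}
Let $f$ be a real function on an open interval $J$. It is \emph{piecewise $C^k$} if it is continuous and there are finitely many $C^k$ functions on $J$ such that, at each point, $f$ agrees with one of them. If $f$ is locally Lipschitz, its \emph{Clarke Jacobian} $\partial f(t)$ is the convex hull of all limits of $f'(t_i)$, where $t_i\to t$ and $f$ is differentiable at each $t_i$ \cite{Clarke}.

We use three standard facts from convex analysis.
\begin{enumerate}
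\item[(F1)] The metric projector $\Pi_S$ onto a nonempty closed convex set $S$ is nonexpansive. A point $y\in S$ equals $\Pi_S(b)$ if and only if $\ip{b-y}{z-y}\le0$ for all $z\in S$.
\item[(F2)] If $x$ solves \eqref{PLS}, then $A^T(b-Ax)\in\lambda\,\partial p(x)$. This is the sum rule \cite[Theorem 23.8]{Rock}.
\item[(F3)] The subdifferential of a polyhedral convex function, at a point where the function is finite, is a polyhedron \cite[Theorem 23.10]{Rock}.
\end{enumerate}

\section{The value function $\varphi(\cdot)$ as the norm of a projection}\label{sec:proj}
Define
\[
Q:=\{z\in\R^m\mid A^Tz\in\partial p(0)\}
=\{z\in\R^m\mid \ip{z}{Au}\le p(u)\ \text{for all } u\in\R^n\}.
\]
This set is closed and convex, and it contains the origin. Hence \eqref{linf} says that, for $\lambda>0$,
\begin{equation}\label{threshold}
b\in\lambda Q\quad\Longleftrightarrow\quad\lambda\ge\lambda_\infty .
\end{equation}
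The next formula is known \cite[Proposition 3.2]{LSY}. We include a direct proof.

\begin{proposition}\label{prop:proj}
For every $\lambda>0$ and every solution $x$ of \eqref{PLS},
\[
b-Ax=\Pi_{\lambda Q}(b)=\lambda\,\Pi_Q(b/\lambda).
\]
In particular, $y(\cdot)$ and $\varphi(\cdot)$ are well defined and locally Lipschitz on $(0,+\infty)$.
\end{proposition}

\begin{proof}
Put $y=b-Ax$. By (F2) and the subadditivity of $p(\cdot)$,
\[
\ip{y}{Au}\le\lambda p(x+u)-\lambda p(x)\le\lambda p(u),\qquad u\in\R^n .
\]
Thus $y\in\lambda Q$, and the first inequality with $u=-x$ gives $\lambda p(x)\le\ip{y}{Ax}$. For $z\in\lambda Q$ we therefore have $\ip{z}{Ax}\le\lambda p(x)\le\ip{y}{Ax}$, that is, $\ip{b-y}{z-y}\le0$. Now apply (F1).
\end{proof}

\section{The pieces of $\varphi(\cdot)$ for polyhedral gauge functions}\label{sec:poly}
Let $p(\cdot)$ be polyhedral. By (F3), we can write $Q=\{z\mid Cz\le d\}$ for some matrix $C$ and vector $d$. Any such representation will do; its rows may be dependent or redundant.

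\begin{lemma}\label{lem:key}
Let $\lambda\in(0,\lambda_\infty)$, and let $K=\{i\mid (Cy(\lambda))_i=\lambda d_i\}$. Then
\begin{equation}\label{piece}
\varphi(\lambda)^2=\|(I-C_K^\dagger C_K)b\|^2+\lambda^2\|C_K^\dagger d_K\|^2
\qquad\text{and}\qquad C_K^\dagger d_K\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y(\lambda)$. If $C_Kw\le0$, then $y+tw\in\lambda Q$ for small $t>0$, because the constraints outside $K$ are strict at $y$. By Proposition~\ref{prop:proj} and (F1),
\begin{equation}\label{dir}
C_Kw\le0\quad\Longrightarrow\quad\ip{b-y}{w}\le0 .
\end{equation}

Suppose that $d_i=0$ for all $i\in K$; this includes the case $K=\emptyset$. Since $b\in\lambda_\infty Q$, we have $C_K(b-y)\le(\lambda_\infty-\lambda)d_K=0$. Taking $w=b-y$ in \eqref{dir} gives $b=y\in\lambda Q$, contrary to \eqref{threshold}. Hence $d_K\neq0$.

Next, apply \eqref{dir} to $\pm w$ for $w\in\ker C_K$. It shows that $b$ and $y$ have the same orthogonal projection onto $\ker C_K$. Since $C_Ky=\lambda d_K$, we obtain the orthogonal decomposition
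\[
y=(I-C_K^\dagger C_K)y+C_K^\dagger C_Ky=(I-C_K^\dagger C_K)b+\lambda C_K^\dagger d_K .
\]
Taking squared norms gives the identity in \eqref{piece}. Multiplying by $C_K$ gives $C_KC_K^\dagger d_K=d_K\ne0$, so $C_K^\dagger d_K\ne0$.
\end{proof}

Assertions (i) and (ii) below are those of \cite[Theorem 4.2]{LSY}.

\begin{theorem}\label{thm:main}
Suppose that $p(\cdot)$ is a polyhedral gauge function and that \eqref{linf} holds. Then finitely many points divide $(0,\lambda_\infty)$ into intervals on each of which
\begin{equation}\label{form}
\varphi(\lambda)=\sqrt{\alpha+\beta\lambda^2}\qquad\text{for some constants }\alpha\ge0,\ \beta>0 .
\end{equation}
Consequently, for every $\bar\lambda\in(0,\lambda_\infty)$:
\begin{enumerate}
\item[\rm(i)] $\varphi(\cdot)$ is piecewise $C^k$ on an open interval containing $\bar\lambda$, for every integer $k\ge1$;
\item[\rm(ii)] every element of $\partial\varphi(\bar\lambda)$ is positive.
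\end{enumerate}
\end{theorem}

\begin{proof}
There are finitely many index sets $K$. By Lemma~\ref{lem:key}, there is thus a finite set $\mathcal G$ of functions of the form \eqref{form} such that, at each point of $(0,\lambda_\infty)$, the continuous function $\varphi(\cdot)$ agrees with a member of $\mathcal G$. Each $g\in\mathcal G$ is $C^\infty$ on $(0,+\infty)$, which proves (i).

Two distinct members of $\mathcal G$ agree at no more than one positive point, since their squares are affine in $\lambda^2$. Delete these finitely many points from $(0,\lambda_\infty)$. Each remaining open interval is covered by the finitely many disjoint, relatively closed sets $\{\varphi=g\}$, $g\in\mathcal G$. By connectedness it equals one of them, which proves \eqref{form}.

Finally, let $g^-,g^+\in\mathcal G$ be the pieces immediately to the left and to the right of $\bar\lambda$. By definition, $\partial\varphi(\bar\lambda)$ is the convex hull of $(g^-)'(\bar\lambda)$ and $(g^+)'(\bar\lambda)$. Each $g\in\mathcal G$ satisfies $g'(\bar\lambda)=\beta\bar\lambda/g(\bar\lambda)>0$, which proves (ii).
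\end{proof}

\begin{remark}
In \cite{LSY}, the inequality $\beta>0$ is deduced from strict monotonicity. That deduction needs the same index set at two different parameters, which is supplied by the stability result \cite[Lemma 4.1]{LSY}. Strict monotonicity is in turn derived from the inclusion $b\in\lambda_\infty Q$ \cite[Proposition 3.3(ii)]{LSY}. Lemma~\ref{lem:key} applies this inclusion directly to the active constraints at one parameter. Both intermediate results are thereby avoided, and strict monotonicity becomes a consequence of \eqref{form}.

The hypothesis $\lambda_\infty<+\infty$ cannot be dropped. For $A=I_2$, $b=(1,1)^T$, and $p(x)=|x_1|$, one has $\lambda_\infty=+\infty$ and $\varphi(\lambda)=\min\{\lambda,1\}$.
\end{remark}

\section{The Clarke Jacobian of $\varphi(\cdot)$ for general gauge functions}\label{sec:general}
Assertion (ii) remains true without polyhedrality, by \cite[Theorem 2]{MMS}. Estimate \eqref{growth} below is inequality (23) of that paper, and we start from the same projection inequalities. The only change is that we combine them directly, instead of treating them as constraints of auxiliary programs.

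\begin{proposition}\label{prop:general}
Suppose that $p(\cdot)$ is a closed gauge function and that \eqref{linf} holds. For $0<\lambda<\mu<\lambda_\infty$,
\begin{equation}\label{growth}
\varphi(\mu)^2-\varphi(\lambda)^2\ge(\mu^2-\lambda^2)\,\theta(\mu)^2,
\qquad\text{where}\quad
\theta(\mu):=\frac{\ip{b-y(\mu)}{y(\mu)}}{\mu\,\|b-y(\mu)\|}>0 .
\end{equation}
Moreover, $v\ge\mu\,\theta(\mu)^2/\varphi(\mu)>0$ for every $v\in\partial\varphi(\mu)$.
\end{proposition}

\begin{proof}
Put $y=y(\lambda)$ and $z=y(\mu)$, and note that $z\ne b$ by \eqref{threshold}. Test (F1) with $(\lambda/\mu)z\in\lambda Q$, with $(\mu/\lambda)y\in\mu Q$, and with $(\mu/\lambda_\infty)b\in\mu Q$. This gives
\[
\ip{b-y}{\lambda z-\mu y}\le0,\qquad
\ip{b-z}{\mu y-\lambda z}\le0,\qquad
\ip{b-z}{\mu b-\lambda_\infty z}\le0 .
\]
The third inequality reads $\mu\|b-z\|^2\le(\lambda_\infty-\mu)\ip{b-z}{z}$, so $\theta(\mu)>0$ and $z\ne0$. The second reads $(\mu-\lambda)\ip{b-z}{z}\le\mu\ip{b-z}{z-y}$, so $\|z-y\|\ge(\mu-\lambda)\theta(\mu)$. Twice the sum of the first two is
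\[
0\ge2\ip{z-y}{\lambda z-\mu y}=(\mu+\lambda)\|z-y\|^2-(\mu-\lambda)\big(\|z\|^2-\|y\|^2\big),
\]
and \eqref{growth} follows. Dividing by $\mu-\lambda$ and letting $\lambda\uparrow\mu$, we get $\varphi'(\mu)\ge\mu\theta(\mu)^2/\varphi(\mu)$ wherever the derivative exists. The right-hand side is continuous in $\mu$, so the bound passes to the Clarke Jacobian.
\end{proof}

\section{Local convergence of the secant method for \eqref{E}}\label{sec:secant}
Let $\lambda^*>0$ solve \eqref{E}. By \eqref{threshold}, $\varphi(\cdot)=\|b\|>\varrho$ on $[\lambda_\infty,+\infty)$, so $\lambda^*<\lambda_\infty$. From distinct points $\lambda_{-1}$ and $\lambda_0$, the secant method computes
\begin{equation}\label{secant}
\lambda_{k+1}=\lambda_k-\frac{\varphi(\lambda_k)-\varrho}{\delta_k},
\qquad
\delta_k:=\frac{\varphi(\lambda_k)-\varphi(\lambda_{k-1})}{\lambda_k-\lambda_{k-1}},
\end{equation}
and stops if it meets $\lambda^*$. The rates below were obtained in \cite{LSY}, using the theory of Potra, Qi, and Sun \cite{PQS} for semismooth equations. Like \cite{PQS}, we follow the side of the root on which each iterate lies. Put $e_k=\lambda_k-\lambda^*$. We write $a_k\asymp a_k'$ when $a_k/a_k'$ stays between two positive constants.

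\begin{proposition}\label{prop:secant}
Under the hypotheses of Theorem~\ref{thm:main}, let $\lambda_{-1}\ne\lambda_0$ be close enough to $\lambda^*$. Then \eqref{secant} is well defined. Unless it stops at $\lambda^*$, it converges to $\lambda^*$, and
\begin{enumerate}
\item[\rm(i)] $|e_{k+3}|=O(|e_k|^2)$;
\item[\rm(ii)] if $\partial\varphi(\lambda^*)$ is a singleton, then $|e_{k+1}|=O(|e_k|^\tau)$ with $\tau=(1+\sqrt5)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\mathcal N=[\lambda^*-\varepsilon,\lambda^*+\varepsilon]\subset(0,\lambda_\infty)$ so that $\varphi(\cdot)$ equals one piece $g^-$ on its left half and one piece $g^+$ on its right half. Put $v^\pm=(g^\pm)'(\lambda^*)$. All divided differences of $\varphi(\cdot)$ on $\mathcal N$ lie between two positive constants. On the respective halves,
\[
s(\lambda):=\frac{\varphi(\lambda)-\varrho}{\lambda-\lambda^*}
=\int_0^1(g^\pm)'\big(\lambda^*+t(\lambda-\lambda^*)\big)\,dt .
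\]
Each piece satisfies $g''=\alpha\beta/g^3\ge0$. So $s(\cdot)$ is Lipschitz and nondecreasing on each side of $\lambda^*$, with one-sided limits $v^\pm$. For distinct $\lambda_{k-1},\lambda_k\in\mathcal N\setminus\{\lambda^*\}$, formula \eqref{secant} gives $\lambda_{k+1}\ne\lambda_k$ and
\begin{equation}\label{error}
e_{k+1}=\frac{s(\lambda_k)-s(\lambda_{k-1})}{e_k-e_{k-1}}\cdot\frac{e_ke_{k-1}}{\delta_k}.
\end{equation}

\emph{Case 1: $v^-=v^+$.} A piece is determined by its value and its derivative at $\lambda^*$, so $g^-=g^+$. If $\alpha=0$, this piece is linear and the method stops within one step. Otherwise $g''>0$, and \eqref{error} gives $|e_{k+1}|\asymp|e_k||e_{k-1}|$. Hence, from nearby starting points, the iterates stay in $\mathcal N$ and converge to $\lambda^*$. As in the classical analysis, $r_k:=\log|e_{k+1}|-\tau\log|e_k|$ satisfies $r_k=(1-\tau)r_{k-1}+O(1)$. Since $|1-\tau|<1$, the sequence $\{r_k\}$ is bounded. This proves (ii), and (i) follows in this case because $\tau^3>2$.

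\emph{Case 2: $v^-\ne v^+$.} Reduce $\varepsilon$ so that $|s(\cdot)-v^\pm|\le|v^+-v^-|/4$ on the respective halves. By \eqref{error}, there are two kinds of steps:
\begin{enumerate}
\item[(a)] if $e_ke_{k-1}>0$, then $0\le e_{k+1}=O(e_ke_{k-1})$;
\item[(b)] if $e_ke_{k-1}<0$, then $e_{k+1}$ has the sign of $v^--v^+$, and $|e_{k+1}|\asymp\min\{|e_k|,|e_{k-1}|\}$.
\end{enumerate}
In both, $|e_{k+1}|\le L|e_k|$ for a constant $L\ge1$, and all constants remain valid when $\varepsilon$ is reduced. Two successive steps of kind (b) produce errors of equal sign, so any three successive steps include one of kind (a). Such a step multiplies the error by $O(\varepsilon)$. For small $\varepsilon$, it follows that $|e_{k+3}|\le|e_k|/2$ whenever $\lambda_{k-1},\dots,\lambda_{k+2}\in\mathcal N$. By induction, if $|e_{-1}|,|e_0|\le\varepsilon/L^2$, the iterates stay in $\mathcal N$ and either reach $\lambda^*$ or converge to it.

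Assume that the method does not stop. If two successive errors are positive, then so are all later ones, by (a). The method then acts on $g^+$ alone, and the argument of Case 1 gives (i). If this never happens, then (a) and (b) force $v^-<v^+$, and the signs repeat the pattern $+,-,-$. For $j\ge1$ with $e_j>0$, (b) and the bound $|e_{k+1}|\le L|e_k|$ give $|e_{j+2}|\asymp|e_{j+1}|\asymp|e_j|$. Then (a) gives $0<e_{j+3}=O(e_j^2)$. So the errors within each block of three are comparable, and those of the next block are at most a constant times their squares. This proves (i).
\end{proof}

\section{Conclusion}\label{sec:con}
For a polyhedral gauge function, the piecewise smoothness of $\varphi(\cdot)$ and the positivity of its Clarke Jacobian both follow from the implication \eqref{dir}. Directions in the kernel of the active constraints give the formula for a piece, and the direction $b-y(\lambda)$ shows that the piece is not constant. This description is also enough for the local rates of the secant method. The globalization and adaptive sieving procedures of \cite{LSY} are separate from the theorem and have not been revisited here.

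\end{document}
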